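# Proving Asymptotic Normality for Synthetic Treatment Groups without the General GMM Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof that the synthetic treatment group estimator of Zhang, Liu and Zhang is asymptotically normal. Their proof appeals to a general theorem on sieve two-step GMM estimation. However, in this problem the estimation error is exactly the sample moment at the true parameter. Starting from this identity, we obtain their theorem from one linear expansion and one scalar inequality, and several of their hypotheses become unnecessary. We also make two points of the statement precise. First, the stated variance belongs to the GMM estimator that divides by the population share of the target group. Dividing by the sample share lowers the variance by an explicit amount, and we prove both limits. Second, the first step must be consistent, which the original statement leaves implicit. An example shows that both points matter.

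## 1 Introduction

A central task of causal inference is to carry the findings of randomized controlled trials over to a population in which the treatment has never been given. Suppose, for example, that a drug has been tested in several hospitals, while the hospital of interest has records of untreated patients only. If patients with the same covariates respond differently across hospitals, then pooling the trials gives a biased answer.

Zhang, Liu and Zhang [1] address this problem with a synthetic treatment group. They choose covariate-dependent weights under which the source control groups reproduce the target control group, and apply these weights to the source treatment groups. Their main inferential result, Theorem 5 of [1], states that the resulting estimator is asymptotically normal. It is derived from the two-step GMM theorem of Chen and Liao [2], which covers nonlinear, overidentified models with dependent data. The present problem has one moment, and that moment is affine in one parameter. We show that this structure permits a direct proof.

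We make three contributions:

- We prove the theorem for the GMM estimator, with the variance stated in [1], using only the Cauchy–Schwarz inequality, Chebyshev's inequality and Slutsky's lemma (Theorem 2).
- We drop the assumed consistency of the second step, and we use the remainder and equicontinuity conditions only at the true parameter value.
- We derive the limit of the estimator normalized by the target sample size, with no further assumption (Proposition 3). Its variance agrees with the stated one only when the estimand is zero.

Section 2 reviews earlier work, and Section 3 sets out the model and the assumptions. Section 4 states the results, with the use of each assumption recorded in Table 1. Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

The model, the identification formula, the estimator and the theorem are due to Zhang, Liu and Zhang [1]. Their regularity conditions come from Chen and Liao [2]. We know of no other proof of the theorem. Later studies of transportability between heterogeneous sites treat different estimators. Bateni et al. [3] learn a transformation between control groups by optimal transport. Zhou [4] balances finitely many aggregate means and proves asymptotic normality of the weighted treatment effect.

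General theorems of the kind used in [1] go back to Pakes and Pollard [5], and to Chen, Linton and Van Keilegom [6] when there is a nonparametric first step. Their usual proof has three stages. Consistency is improved to a root-$n$ rate, the criterion is linearized uniformly near the true parameter, and the minimizers of the two criteria are compared. We never vary the parameter, so we need no uniform linearization and no comparison of minimizers. The rate and the limit come from the same inequality.

The individual devices are classical. The split of a plug-in error into a sample average, a drift and an empirical process remainder is that of Andrews [7] and Newey [8]. Absorbing the remainder into the left side of a ratio-type bound is a device from the rate step of [5, 6]. The two normalizations below are of Horvitz–Thompson and Hájek type, and such normalizations are well known to give different variances; see Khan and Ugander [9]. The logarithm step in Appendix A.3 is standard [10, Section XVII.1], and we include its proof.

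## 3 Preliminaries

We first recall the model and the estimator of [1], and then the hypotheses of their theorem.

### 3.1 Problem Setup

We observe $n$ independent copies of $Z=(D,A,X,Y)$. The label $D=0$ marks the target population, and $D=1,\dots,N$ mark the trials. The treatment is $A\in\{0,1\}$, the covariate is $X$, and the outcome is $Y=Y(A)$, with integrable potential outcomes. All target units have $A=0$. Within each trial, $A$ is independent of $Y(a)$ given $X$, and both arms have positive conditional probability. The estimand is $\theta_0=\mathbb E[Y(1)\mid D=0]$.

Write $\mathbb P_n$ for the sample average, and put
$$I=1\{D=0\},\qquad p=\mathbb E I\in(0,1),\qquad \hat p=\mathbb P_nI,$$
$$J_i=1\{A=1,D=i\},\qquad \pi_i=\mathbb EJ_i>0,\qquad g_i^*(x)=\mathbb E[Y\mid X=x,A=1,D=i].$$
Let $P_{i,x}$ be the law of $Y(0)$ given $X=x$ and $D=i$.

**Assumption 1 (Invariant transition).** The function $\mathbb E[Y(1)\mid Y(0)=y,X=x,D=i]$ of $(y,x)$ is the same for $i=0,\dots,N$.

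**Assumption 2 (Conditional mixture).** For every $x$ there are weights $w_i^*(x)$ with $P_{0,x}=\sum_{i=1}^N w_i^*(x)P_{i,x}$.

### 3.2 Two-step Estimation

The nuisance parameter $h=(w_1,\dots,w_N,g_1,\dots,g_N)$ lies in a function space $\mathcal S$ with pseudo-metric $\|\cdot\|_{\mathcal S}$. Its true value is $h_0=(w^*,g^*)$. Put
$$f_h(x)=\sum_{i=1}^N w_i(x)g_i(x),\qquad f_0=f_{h_0}.$$
Let $\ell$ be a kernel on the outcomes with reproducing kernel Hilbert space $\mathcal G$, and let $\mu_i(x)=\int\ell(y,\cdot)\,P_{i,x}(dy)$. The first-step criterion is $Q(h)=\mathbb E\varphi(Z,h)$, where
$$\varphi(Z,h)=-\frac Ip\,\Big\|\sum_{i=1}^N w_i(X)\mu_i(X)-\mu_0(X)\Big\|_{\mathcal G}^2-\sum_{i=1}^N\frac{J_i}{\pi_i}\big(Y-g_i(X)\big)^2 .$$
The estimator $\hat h$ maximizes the sample version of $Q$ over a linear sieve. In that version, $\mu_i$ is replaced by the kernel ridge regression of $\ell(Y,\cdot)$ on $X$ in the $i$-th control group, with covariate kernel $k$ and penalty $\lambda_i$.

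The second-step moment, denoted by $g$ in [1], is
$$\psi(Z,\theta,h)=\theta-\frac Ip f_h(X).$$
For fixed $h$, let $G(\theta,h)=\mathbb E\psi(Z,\theta,h)$ and $G_n(\theta,h)=\mathbb P_n\psi(Z,\theta,h)$. We distinguish two estimators:
$$\tilde\theta=\frac{\mathbb P_n[I f_{\hat h}(X)]}{p},\qquad\qquad \hat\theta=\frac{\mathbb P_n[I f_{\hat h}(X)]}{\hat p}. \tag{1}$$
The first solves $G_n(\theta,\hat h)=0$, so it is the GMM estimator for every positive weighting. The second is the average over the target sample in Eqn. 11 of [1]. That paper uses one symbol for both. It substitutes $\hat p$ for $p$ in the estimator and keeps $p$ fixed in the variance.

### 3.3 Main Assumptions of Previous Works

Let $\|v\|^2=-\partial_\tau^2Q(h_0+\tau v)|_{\tau=0}$, with inner product $\langle\cdot,\cdot\rangle$, and let $\mathcal V$ be the closed linear span of $\mathcal S-h_0$. Define
$$\Gamma[v]=\partial_\tau G(\theta_0,h_0+\tau v)\big|_{\tau=0},\qquad \Delta[v]=\partial_\tau\varphi(Z,h_0+\tau v)\big|_{\tau=0}.$$
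As in [1], $v^*$ is the Riesz representer of $\Gamma$, so that $\Gamma[v]=\langle v^*,v\rangle$ for $v\in\mathcal V$, and $v_n^*$ is its representer on the sieve. Put
$$S=\psi(Z,\theta_0,h_0)+\Delta[v^*],\qquad S_n=\psi(Z,\theta_0,h_0)+\Delta[v_n^*].$$
The variance in Theorem 5 of [1] is the finite number $V_1=\operatorname{Var}(S)$. The sandwich formula given there reduces to $V_1$ because $\partial_\theta G=1$.

**Assumption A1.**

1. $\mathbb P_n\Delta[v_n^*]-\langle v_n^*,\hat h-h_0\rangle=o_p(n^{-1/2})$.
2. $\|\hat h-h_0\|\,\|v_n^*-v^*\|=o_p(n^{-1/2})$.

This is Assumption A1 of [1]. From their Assumption A2 we keep only the following parts, specialized to $\theta=\theta_0$ and numbered as in the original.

**Assumption A2.**

(iii) $G(\theta_0,\hat h)-G(\theta_0,h_0)-\Gamma[\hat h-h_0]=o_p(n^{-1/2})$.

(iv) For every positive sequence $\kappa_n\to0$,
$$\sup_{\|h-h_0\|_{\mathcal S}<\kappa_n}\frac{|G_n(\theta_0,h)-G(\theta_0,h)-G_n(\theta_0,h_0)|}{n^{-1/2}+|G_n(\theta_0,h)|+|G(\theta_0,h)|}=o_p(1).$$

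(v) $\sqrt n\,\mathbb P_nS_n\xrightarrow{d}N(0,V_1)$.

Condition (iv) concerns shrinking neighborhoods of $h_0$. It bears on $\hat h$ only when the first step is consistent:
$$\|\hat h-h_0\|_{\mathcal S}=o_p(1). \tag{2}$$
This is implicit in [1], whose appendix works in such neighborhoods. We state it explicitly because the theorem is false without it; see Example 1(b).

The original assumption allows an alternative (iii)′ to (iii). It bounds the remainder by $c\|h-h_0\|_{\mathcal S}^{\epsilon_1}\|h-h_0\|^{\epsilon_2}$ for $h$ near $h_0$, and requires this bound to be $o_p(n^{-1/2})$ at $\hat h$. Under (2), substituting $h=\hat h$ gives (iii). Both alternatives are therefore covered.

## 4 Asymptotic Normality Without the General GMM Theory

### 4.1 The Moment and the Adjustment Term

We need three elementary facts about the model. The first is the identification formula of [1], whose short proof we repeat for completeness.

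**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) $\mathbb E[f_0(X)\mid D=0]=\theta_0$, that is, $G(\theta_0,h_0)=0$.*

*(b) For every direction $v$ with regression components $v_{g_1},\dots,v_{g_N}$,*
$$\Delta[v]=2\sum_{i=1}^N\frac{J_i}{\pi_i}\big(Y-g_i^*(X)\big)v_{g_i}(X).$$
*In particular, $\Delta[v]=0$ on $\{D=0\}$.*

*(c) If $V_1<\infty$, then $\psi(Z,\theta_0,h_0)$ and $If_0(X)$ are square integrable.*

### 4.2 The Asymptotic Normality Result

**Theorem 2 (Theorem 5 of [1]).** *Under Assumptions 1, 2, A1 and A2, with a consistent first step (2),*
$$\tilde\theta-\theta_0=-\mathbb P_nS_n+o_p(n^{-1/2}). \tag{3}$$
*Consequently $\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}N(0,V_1)$, where $V_1=\operatorname{Var}\big(\psi(Z,\theta_0,h_0)+\Delta[v^*]\big)$.*

The proof, in Appendix A.2, rests on the identity
$$\theta_0-\tilde\theta=G_n(\theta_0,\hat h). \tag{4}$$
Because of (4), condition A2(iv) at $h=\hat h$ is already an inequality for the estimation error, and it only remains to rearrange it.

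The same assumptions determine the limit of the second estimator in (1).

**Proposition 3.** *Under the assumptions of Theorem 2, $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,V_0)$, where*
$$V_0=V_1-\frac{1-p}{p}\,\theta_0^2=\operatorname{Var}\Big(\frac Ip\big(\theta_0-f_0(X)\big)+\Delta[v^*]\Big). \tag{5}$$

Thus the variance formula of [1] holds for $\hat\theta$ once the moment is written as $I(\theta-f_h(X))/p$, which is the moment that $\hat\theta$ solves. With the moment $\psi$, it holds for $\hat\theta$ exactly when $\theta_0=0$.

### 4.3 The Role of the Assumptions

Table 1 compares the hypotheses of [1] with those used here.

**Table 1: Use of the original regularity conditions.**

| Condition in [1] | Use in this paper |
|---|---|
| A1 | Unchanged |
| Consistency of the second step | Not used; follows from (3) |
| A2(i), derivative in $\theta$ and GMM weighting | Not used |
| A2(ii), variation of the pathwise derivative in $\theta$ | Not used |
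| A2(iii) or (iii)′, remainder bound | Only at $\theta=\theta_0$ |
| A2(iv), stochastic equicontinuity | Only at $\theta=\theta_0$ |
| A2(v), limit of the sieve score | Unchanged |
| Consistency of the first step (implicit) | Stated as (2) |

The next example plays no part in the proofs. It shows why the statements take the form above.

**Example 1.** Let $N=1$, $p=1/2$ and $\pi_1=1/4$. Let $X$ be uniform on $\{-1,1\}$ and independent of $(D,A)$, and let $Y(1)=\theta_0+X$. Take $k(x,x')=1\{x=x'\}$, $\ell(y,y')=yy'$ and $\lambda_1=1$. Let the sieve contain all functions on $\{-1,1\}$, and let $\|\cdot\|_{\mathcal S}$ be the maximum norm. In each case below, Assumptions 1 and 2 hold and $V_1=2+\theta_0^2$.

(a) Let $Y(0)=1$ and $\lambda_0=1$. All hypotheses of [1] hold, as does (2), and $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,2)$. Hence the correction in (5) is needed.

(b) Let $Y(0)=1$, $\lambda_0=n^2$ and $\theta_0=0$. All hypotheses listed in [1] hold, but (2) fails. Both $\sqrt n\,\tilde\theta$ and $\sqrt n\,\hat\theta$ tend to zero in probability. Hence (2) cannot be omitted.

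(c) Let $Y(0)$ be Bernoulli$(1/2)$, independent of $(D,A,X)$, and let $\lambda_0=1$. Then (2) holds, but A1(1) fails.

Case (c) concerns the scope of the theorem under any proof. By Lemma 1(b), the adjustment term contains no control outcomes. Assumption A1 therefore requires that their sampling noise have no first-order effect through the estimated weights. This is a real restriction, and it does not follow from the definition of $\hat h$.

## 5 Conclusion

We have proved the asymptotic normality theorem for synthetic treatment groups directly from its hypotheses. Since the estimation error equals the sample moment at the true parameter, no general GMM theorem is needed. We have also separated the two normalizations of the estimator and found the limiting variance of each.

## Appendix A. Proofs of the Results in Section 4

### A.1 Proof of Lemma 1

(a) Integrate the common function of Assumption 1 against both sides of $P_{0,x}=\sum_iw_i^*(x)P_{i,x}$. This gives
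$$\mathbb E[Y(1)\mid X=x,D=0]=\sum_{i=1}^Nw_i^*(x)\,\mathbb E[Y(1)\mid X=x,D=i]=f_0(x),$$
where the last step uses ignorability within each trial. Now average over $X$ given $D=0$.

(b) Integrating $\ell(y,\cdot)$ against the same identity gives $\mu_0=\sum_iw_i^*\mu_i$. Along $h_0+\tau v$, the first term of $\varphi$ is therefore a multiple of $\tau^2$, and its derivative at zero vanishes. Differentiating the squared residuals gives the formula.

(c) By (b), $\psi(Z,\theta_0,h_0)$ equals $S$ on $\{D=0\}$. Elsewhere it equals $\theta_0$. Its square is thus at most $S^2+\theta_0^2$, which is integrable. Finally, $If_0(X)=p\big(\theta_0-\psi(Z,\theta_0,h_0)\big)$. ∎

### A.2 Proof of Theorem 2

Put
$$a_n=G_n(\theta_0,h_0),\qquad b_n=G(\theta_0,\hat h),\qquad r_n=G_n(\theta_0,\hat h)-a_n-b_n.$$
By (4), $\theta_0-\tilde\theta=a_n+b_n+r_n$.

We first expand $b_n$:
$$
\begin{aligned}
b_n&=\langle v^*,\hat h-h_0\rangle+o_p(n^{-1/2})&&\text{by A2(iii) and Lemma 1(a)}\\
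&=\langle v_n^*,\hat h-h_0\rangle+o_p(n^{-1/2})&&\text{by Cauchy–Schwarz and A1(2)}\\
&=\mathbb P_n\Delta[v_n^*]+o_p(n^{-1/2})&&\text{by A1(1).}
\end{aligned}
$$
Hence $a_n+b_n=\mathbb P_nS_n+o_p(n^{-1/2})$, which is $O_p(n^{-1/2})$ by A2(v). By Lemma 1(a), (c) and Chebyshev's inequality, $a_n=O_p(n^{-1/2})$. Therefore $b_n=O_p(n^{-1/2})$ as well.

We next bound $r_n$. By (2), there is a deterministic positive sequence $\kappa_n\to0$ such that $\Pr(\|\hat h-h_0\|_{\mathcal S}<\kappa_n)\to1$. Let $\varepsilon_n=o_p(1)$ be the supremum in A2(iv) for this sequence. With probability tending to one, $\varepsilon_n\le1/2$ and
$$|r_n|\le\varepsilon_n\big(n^{-1/2}+|a_n+b_n+r_n|+|b_n|\big)\le\varepsilon_n\big(n^{-1/2}+|a_n|+2|b_n|\big)+\tfrac12|r_n|.$$
Subtracting $\frac12|r_n|$ gives $r_n=o_p(n^{-1/2})$, which proves (3). The normal limit follows from A2(v), Slutsky's lemma and the symmetry of $N(0,V_1)$. ∎

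### A.3 Proof of Proposition 3

Put $F_n=\theta_0-S_n$ and $H_n=F_n-\theta_0I/p$. By (1) and (3),
$$\frac{\hat p}{p}(\hat\theta-\theta_0)=\tilde\theta-\theta_0\frac{\hat p}{p}=\mathbb P_nH_n+o_p(n^{-1/2}).$$
Since $\hat p\to p$ in probability, it suffices to find the limit of $\sqrt n\,\mathbb P_nH_n$. Condition A2(v) does not state a joint limit with $\hat p$, so we compare characteristic functions. Write $s=t/\sqrt n$.

Let $\phi_n(t)=\mathbb Ee^{-\mathrm isS_n}$. Convergence in distribution implies locally uniform convergence of characteristic functions. By A2(v), then, $\rho_n(t)=\phi_n(t)^ne^{V_1t^2/2}$ tends to $1$ uniformly on any interval $[-T,T]$. For large $n$ we have $|\rho_n-1|<1/2$ there, so $\phi_n$ has no zeros and has a continuous logarithm $L_n$ with $L_n(0)=0$. The function $nL_n(t)+V_1t^2/2$ is a continuous logarithm of $\rho_n$ that vanishes at zero. It therefore equals the principal logarithm of $\rho_n$, which tends to zero. For fixed $t$, we obtain
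$$\mathbb Ee^{\mathrm isF_n}=e^{\mathrm is\theta_0+L_n(t)}=1+\mathrm is\theta_0-\frac{s^2}{2}(V_1+\theta_0^2)+o(n^{-1}). \tag{6}$$

On $\{D\ne0\}$ we have $F_n=H_n$. On $\{D=0\}$, Lemma 1(b) gives $F_n=f_0(X)/p$ and $H_n=(f_0(X)-\theta_0)/p$. These last two expressions do not depend on $n$, and they have finite second moments given $D=0$ by Lemma 1(c). Expanding their characteristic functions to second order and using Lemma 1(a),
$$
\begin{aligned}
\mathbb Ee^{\mathrm isF_n}-\mathbb Ee^{\mathrm isH_n}
&=p\,\mathbb E\big[e^{\mathrm isf_0(X)/p}-e^{\mathrm is(f_0(X)-\theta_0)/p}\,\big|\,D=0\big]\\
&=\mathrm is\theta_0-\frac{s^2\theta_0^2}{2p}+o(n^{-1}).
\end{aligned}\tag{7}
$$
Subtracting (7) from (6) gives
$$\mathbb Ee^{\mathrm isH_n}=1-\frac{t^2V_0}{2n}+o(n^{-1}),\qquad V_0=V_1-\frac{1-p}{p}\theta_0^2 .$$
The $n$-th power tends to $e^{-V_0t^2/2}$, and Lévy's continuity theorem gives the limit.

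For the second expression in (5), let $U=I(\theta_0-f_0(X))/p+\Delta[v^*]$, so that $S=U-\theta_0(I/p-1)$. By Lemma 1(b), $\Delta[v^*]$ has conditional mean zero given $(D,A,X)$. Together with Lemma 1(a), this gives $\mathbb E[U\mid I]=0$. Hence $V_1=\operatorname{Var}(U)+\theta_0^2(1-p)/p$. ∎

### A.4 Proof of Example 1

Here $w^*=1$ and $g^*(x)=\theta_0+x$. The regression residuals vanish, so $\Delta=0$ and $V_1=\operatorname{Var}(2I(\theta_0+X))=2+\theta_0^2$. The space $\mathcal V$ is four-dimensional, $\|\cdot\|$ is a norm on it, and it equals the sieve. Thus $v^*$ exists, $v_n^*=v^*$, and A1(2) holds. Condition A2(v) is the ordinary central limit theorem.

Let $n_{ix}$ be the number of controls with $D=i$ and $X=x$, and let $T_{ix}$ be the sum of their outcomes. The kernel matrix of $k$ consists of blocks of ones, so the ridge estimate of $\mu_i(x)$ is $T_{ix}/(n_{ix}+\lambda_i)$. With probability tending to one,
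$$\hat g=g^*,\qquad \hat w(x)=\frac{T_{0x}/(n_{0x}+\lambda_0)}{T_{1x}/(n_{1x}+1)}.$$

We check A2 in its original form, in which $\theta$ ranges over a neighborhood of $\theta_0$. Parts (i) and (ii) hold because $\partial_\theta G=1$ and the pathwise derivative does not depend on $\theta$. The remainder in (iii) is zero because $\hat g=g^*$ and $G$ is affine in $w$. For every $\theta$, the numerator in (iv) is
$$\Big|\sum_{x=\pm1}\big(f_h(x)-f_0(x)\big)\Big(\frac{2n_{0x}}n-\frac12\Big)\Big|.$$
This is $O(\kappa_n)\,O_p(n^{-1/2})$ uniformly over the neighborhood, so (iv) holds. The expression in A1(1) equals
$$B_n=\frac12\sum_{x=\pm1}\big(\hat w(x)-1\big)(\theta_0+x).$$

In case (a), $T_{ix}=n_{ix}$ and $\hat w=1+O_p(n^{-1})$. Hence (2) and A1(1) hold. Moreover $\hat\theta=\theta_0+\mathbb P_n[IX]/\hat p+O_p(n^{-1})$. Both estimators are therefore consistent, and $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,2)$.

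In case (b), $0\le\hat w\le2/n$, so (2) fails. Since $\theta_0=0$, we have $B_n=(\hat w(1)-\hat w(-1))/2=O_p(n^{-1})$, so A1(1) holds. With probability tending to one, $|\hat\theta|\le2/n$ and $|\tilde\theta|\le4/n$. Both estimators are consistent and have degenerate root-$n$ limits, although $V_1=2$.

In case (c), the four sums $T_{ix}$ are independent binomial variables given the cell counts. Each target cell has probability $1/4$, and each source control cell has probability $1/8$. By the central limit theorem and the delta method, the variables $\sqrt n(\hat w(x)-1)$ for $x=\pm1$ converge jointly to independent $N(0,12)$ variables. Thus (2) holds, while $\sqrt nB_n\xrightarrow{d}N\big(0,6(1+\theta_0^2)\big)$. Hence A1(1) fails. ∎
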